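# Chaos in the Double AR Model Without Intercept: Asymmetry and the Two Lyapunov Exponents

Claude

*Autonomous unpublished manuscript*

**Abstract.** The Lyapunov exponent $\gamma$ of the double AR model without intercept (DARWIN model) is the growth rate of one sample path. This paper asks whether it is also the rate $\lambda$ at which nearby paths separate. For every order, all coefficients and every innovation law, it is shown that $\gamma\le\lambda\le\gamma+J$, where $J\le\log2$ is the Jensen–Shannon divergence between the innovation and its negative. The coefficient of $J$ cannot be lowered. Symmetric innovations therefore exclude chaos, and under a density condition any two paths become proportional exponentially fast, whatever the sign of $\gamma$. With skewed innovations of mean zero and variance one, a stable model of order two can be chaotic. The same phenomenon yields a geometrically ergodic first-order double AR process that is not a function of its own innovations.

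## 1. Introduction

Models in which volatility depends on the level of the series are a standard variant of the ARCH model of Engle (1982). The best known is the double autoregressive (DAR) model of Weiss (1984) and Ling (2004, 2007),
$$
y_t=\sum_{i=1}^p\phi_iy_{t-i}+\eta_t\sqrt{\omega+\sum_{i=1}^p\alpha_iy_{t-i}^2},\tag{1.1}
$$
where $\phi_i\in\mathbb R$, $\omega\ge0$, $\alpha_i\ge0$, and $\{\eta_t\}$ is independent and identically distributed (i.i.d.). Li, Guo and Zhu (2015) introduced the case $\omega=0$, $p=1$ under the name DARWIN, and suggested higher orders as an extension. For symmetric $\eta_t$, they obtained the growth rate $\gamma_0$ of $|y_t|$ from an auxiliary recursion with the same distribution. They called $\gamma_0$ the Lyapunov exponent, and called the model *stable* when $\gamma_0=0$.

In dynamical systems, a Lyapunov exponent measures the effect of a small change in the initial value. Write $y_n(x)$ for the solution of (1.1) started at $x=(y_0,\dots,y_{1-p})^{\mathrm T}$, with the same innovations for all $x$. There are then two exponents,
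$$
\gamma(x)=\limsup_{n\to\infty}\frac1n\log|y_n(x)|\quad\text{and}\quad\lambda(x)=\limsup_{n\to\infty}\frac1n\log|\nabla y_n(x)|.
$$
We call the model *chaotic* if $\lambda>\gamma$, so that an initial error grows exponentially relative to the path itself. In the DARWIN(1) model, $\partial y_n/\partial y_0=y_n/y_0$ and the two exponents agree. Does this persist in higher orders, or can a stable DARWIN model be chaotic?

The sharp results on model (1.1) concern one path at a time. Borkovec and Klüppelberg (2001) treated the first order, and Cline and Pu (2004) identified the growth rate for general orders. For normal innovations, Klüppelberg and Pergamenchtchikov (2004) and Ling (2007) used a random coefficient AR model with the same distribution. Such a representation does not preserve the joint law of two paths.

Pairs of paths are usually compared through Lipschitz bounds; see Shao and Wu (2007, Theorem 5.1 and Example 5.2). These replace the $i$th coefficient by $|\phi_i|+\sqrt{\alpha_i}|\eta_t|$, and lose all cancellation between the mean and the noise. The closest recent work is Doukhan and Truquet (2026). They studied ergodic autoregressions in which paths with common innovations fail to merge, and related the failure to the sign of the derivative exponent. To our knowledge, the size of $\lambda-\gamma$ in model (1.1) has not been considered.

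We show that this gap is bounded by the asymmetry of $\eta_t$ alone, with no dependence on the order or the coefficients. Symmetry, which enters Li, Guo and Zhu (2015) as a device for computing $\gamma_0$, thus also rules out chaos. Without it, chaos occurs already in the DARWIN(2) and DAR(1) models.

Section 2 gives the general bound. Section 3 describes the sample paths under symmetry. Section 4 constructs a stable but chaotic model, and Section 5 treats the model with intercept. Section 6 concludes, and the Appendix contains the proofs.

## 2. Sensitivity to initial values

This section imposes no moment or density condition. Let $\phi=(\phi_1,\dots,\phi_p)^{\mathrm T}$, $\sigma(x)=(\omega+\sum_i\alpha_ix_i^2)^{1/2}$ and
$$
F_u(x)=(\phi^{\mathrm T}x+u\sigma(x),x_1,\dots,x_{p-1})^{\mathrm T}.
$$
Then $Y_n=(y_n,\dots,y_{n-p+1})^{\mathrm T}$ satisfies $Y_n=F_{\eta_n}(Y_{n-1})$ with $Y_0=x$. Each $F_u$ is Lipschitz, so $Y_n(x)$ is differentiable at almost every $x$. Neither exponent changes if $y_n$ and $\nabla y_n$ are replaced by $Y_n$ and its Jacobian matrix $DY_n$.

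Each map $F_u$ may fold the state space, so $y_n(x)$ may oscillate exponentially often as $x$ moves along a line. On average, symmetry prevents this. For $g:\mathbb R\to\mathbb R$, let $S(g)$ be its number of sign changes. This is the supremum of the $k$ for which there are $s_0<\dots<s_k$ with $g(s_{j-1})g(s_j)<0$ for all $j$.

**Theorem 2.1.** *If $\eta_t$ is symmetric, then for all $n\ge0$, $x,v,\ell\in\mathbb R^p$ and $c\in\mathbb R$,*
$$
E\,S\big(s\mapsto\ell^{\mathrm T}Y_n(x+sv)-c\big)\le1.
$$

The reason is algebraic. Given $|\eta_1|,\dots,|\eta_n|$, the $2^n$ choices of signs are the branches of one system of $n$ quadratic equations, and Bézout's theorem allows only $2^n$ crossings among all of them. Bounding growth by algebraic degree is an idea of Gromov (2003). See also Dinh, Kaufmann and Wu (2018), who average over the branches of a holomorphic correspondence.

For a general law $\mu$ of $\eta_t$, let $\mu^s$ be the equal mixture of the laws of $\eta_t$ and $-\eta_t$. Define
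$$
L_n=\prod_{t=1}^n\frac{d\mu}{d\mu^s}(\eta_t)\quad\text{and}\quad J=E\log\frac{d\mu}{d\mu^s}(\eta_t).
$$
When $\eta_t$ has a density $f$,
$$
J=\int f(u)\log\frac{2f(u)}{f(u)+f(-u)}\,du.
$$
This is the Jensen–Shannon divergence between $\eta_t$ and $-\eta_t$. It lies in $[0,\log2]$ and vanishes exactly for symmetric laws.

**Theorem 2.2.** *Consider model (1.1) with any order, coefficients and innovation law.*

(i) *For Lebesgue-almost every $x$, almost surely (a.s.),*
$$
|\nabla y_n(x)|\le n^2L_n\,|y_n(x)|\,\{1+\log^2|y_n(x)|\}\quad\text{for all large }n,\tag{2.1}
$$
*where the right side is zero if $y_n(x)=0$. Consequently, $\lambda(x)\le\gamma(x)+J$.*

(ii) *If $\omega=0$, then for almost every $x$,*
$$
\gamma(x)\le\lambda(x)\le\gamma(x)+J\quad\text{a.s.}\tag{2.2}
$$

(iii) *For every $\varepsilon>0$, there is a DARWIN(2) model with $J=\log2$ and $\lambda(x)\ge\gamma(x)+J-\varepsilon$ on a set of positive Lebesgue measure.*

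*Remark 2.1.* Under symmetry, $L_n=1$ and the two exponents of the DARWIN model coincide. Moreover, if $\log|y_n|=O(n)$, then (2.1) bounds the relative sensitivity $|\nabla y_n|/|y_n|$ by $O(n^4)$.

*Remark 2.2.* The example in (iii) has constant innovations. Sections 4 and 5 give examples with standardized innovations and smooth densities.

## 3. Sample path properties under symmetry

Let $\omega=0$ and $p\ge2$. To see whether different paths actually approach one another, we use the following condition.

**Assumption 3.1.** All $\alpha_i$ are positive, and $\eta_t$ has mean zero, variance one, and a bounded, continuous, positive density.

The direction $\Theta_t=Y_t/|Y_t|$ is then a uniformly ergodic Markov chain on the unit sphere. If $\Pi$ is its invariant law, then for every $x\ne0$,
$$
\gamma(x)=\gamma_0:=\int E\log|F_{\eta_1}(\theta)|\,\Pi(d\theta)\quad\text{a.s.};
$$
see Cline and Pu (2004, Theorem 3.1) or Lemma A.1 below. Since $Y_p(x)$ has a density and is independent of later innovations, the chain rule extends (2.2) to every $x\ne0$.

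Throughout, a *stationary version* of a recursion is a two-sided solution that is jointly stationary with $\{\eta_t\}$, with each $\eta_t$ independent of the joint past.

**Theorem 3.1.** *Suppose that $\omega=0$, Assumption 3.1 holds and $\eta_t$ is symmetric. Then there are $C<\infty$ and $\rho<1$ such that, for all nonzero $x$ and $x'$,*

(i) $E|\Theta_n(x)-\Theta_n(x')|\le C\rho^n$;

(ii) *$y_n(x)/y_n(x')=R+O(\rho^n)$ a.s., for a random variable $R\in(0,\infty)$.*

*Furthermore,* (iii) *the stationary version of $\Theta_t$ is a measurable function of $(\eta_t,\eta_{t-1},\dots)$.*

*Remark 3.1.* The sign of $\gamma_0$ plays no role. In the long run, the $p$ initial values affect the path only through one positive scale factor. In particular, changing them alters the estimator $n^{-1}\log|y_n/y_0|$ of Li, Guo and Zhu (2015) by $O(1/n)$ a.s.

*Remark 3.2.* The limit $R$ is positive even for $x'=-x$. In the random coefficient representation, these two paths remain opposite forever. That representation thus gives the wrong answer for pairs of paths, even with normal innovations.

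## 4. A stable but chaotic model

Symmetry cannot be replaced by the usual normalization of the first two moments.

**Theorem 4.1.** *For any prescribed value of $\gamma_0$, there is a DARWIN(2) model satisfying Assumption 3.1, whose innovations have a smooth density and finite moments of all orders, such that*

(i) *$\lambda(x)\ge\gamma_0+0.09$ a.s. for every $x\ne0$;*

(ii) *the stationary version of $\Theta_t$ is not a measurable function of $\{\eta_j:j\in\mathbb Z\}$.*

The model is a perturbed and rescaled form of the recursion
$$
y_t=-0.1\,y_{t-1}-y_{t-2}+2|y_{t-2}|.\tag{4.1}
$$
This recursion triples areas whenever $y_{t-2}<0$ and preserves them otherwise. The path grows too slowly to account for this expansion, so nearby directions must separate.

*Remark 4.1.* The choice $\gamma_0=0$ gives a stable and chaotic model. With $\gamma_0=-0.05$, each path tends to zero exponentially fast, while its derivative with respect to the initial value explodes. The sign of $\gamma_0$ therefore does not determine whether initial errors die out.

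## 5. The model with intercept

With $\omega>0$, chaos appears already in the first-order model
$$
y_t=\phi y_{t-1}+\eta_t\sqrt{\omega+\alpha y_{t-1}^2},\qquad\omega>0,\ \alpha>0.\tag{5.1}
$$

**Theorem 5.1.**

(i) *If $|\phi|\le1$ and $P(\eta_t\ne0)>0$, then in every stationary version of (5.1), $y_t$ is a measurable function of $(\eta_t,\eta_{t-1},\dots)$.*

(ii) *For every $\phi>1$, there is a geometrically ergodic model (5.1) satisfying Assumption 3.1 whose stationary version is not a measurable function of $\{\eta_j:j\in\mathbb Z\}$. For almost every $x$, it has $\gamma(x)=0$ and $\lambda(x)=\kappa$ a.s., where $\kappa>0$ is a constant.*

(iii) *There is an absolute constant $c>0$ such that, with $\phi$ close to one, models as in* (ii) *exist with $J$ arbitrarily small and $cJ\le\kappa\le J$.*

*Remark 5.1.* In (ii), the innovations can be recovered from the observations, but the observations cannot be recovered from the innovations. The two filtrations differ, and no representation $y_t=g(\eta_t,\eta_{t-1},\dots)$ of the kind used by Shao and Wu (2007) exists in terms of the model's own innovations.

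*Remark 5.2.* By (iii), arbitrarily slight asymmetry can produce chaos. The bound of Theorem 2.2(i) also has the right order as $J\to0$.

## 6. Concluding remarks

The growth rate and the sensitivity of a DARWIN model differ by at most the Jensen–Shannon divergence between $\eta_t$ and $-\eta_t$. Under symmetry they are equal, and with a regular density the model forgets its initial values up to scale. Under skewness, neither stability nor geometric ergodicity excludes chaos.

Three questions are left open. The first is the largest possible value of $\lambda-\gamma_0$ under Assumption 3.1, which our results place between $0.09$ and $\log2$. The second is whether every asymmetric law produces chaos for some order and coefficients. The third is the case $\phi<-1$ of Theorem 5.1.

## Appendix: Technical Proofs

Unless otherwise specified, $C$ and $c$ are positive constants that may change from line to line. We write $y^\pm=\max(\pm y,0)$. The Lipschitz constant of $F_u$ is at most $C(1+|u|)$.

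### Proof of Theorem 2.1

Condition on $|\eta_t|=r_t$, and write $\eta_t=e_tr_t$ with $e$ uniform on $\{-1,1\}^n$. Let $g_e(s)$ be the corresponding value of $\ell^{\mathrm T}Y_n(x+sv)$. It suffices to show that
$$
\sum_eS(g_e-c)\le2^n.\tag{A.1}
$$
The functional $S$ is lower semicontinuous under pointwise convergence. We may therefore assume that $\omega>0$ and all $r_t>0$, so that each $g_e$ is smooth. By Sard's theorem and the same semicontinuity, we may also assume that the level $c$ is a regular value of every $g_e$.

Put $z_{1-i}=x_i+sv_i$ for $1\le i\le p$. Consider the following $n+1$ equations in $(z_1,\dots,z_n,s)$:
$$
\Big(z_t-\sum_i\phi_iz_{t-i}\Big)^2-r_t^2\Big(\omega+\sum_i\alpha_iz_{t-i}^2\Big)=0\quad(1\le t\le n),\qquad\sum_i\ell_iz_{n+1-i}=c.
$$
Each pair $(e,s)$ with $g_e(s)=c$ gives a solution. Different pairs give different solutions, because $e_t$ is the sign of $z_t-\sum_i\phi_iz_{t-i}$.

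At such a solution, the Jacobian of the first $n$ equations with respect to $(z_1,\dots,z_n)$ is triangular, with diagonal entries $2e_tr_t\sigma(Y_{t-1})\ne0$. Its Schur complement in the full Jacobian is $g_e'(s)\ne0$. The solution is thus nonsingular, and hence isolated in $\mathbb C^{n+1}$.

By Bézout's inequality, a square polynomial system has at most as many isolated solutions as the product of its degrees (Fulton, 1998, Section 12.3). So there are at most $2^n$ pairs $(e,s)$. Every sign change produces a zero, and (A.1) follows. $\square$

### Proof of Theorem 2.2

(i) Let $w(y)=\{|y|(1+\log^2|y|)\}^{-1}$, with $w(0)=\infty$ and $0\cdot\infty=0$. Then $\int w=2\pi$.

If $g$ is Lipschitz, then for almost every $y$, each solution of $g(s)=y$ is a point where $g$ has a nonzero derivative. For these $y$, the number of solutions is at most $S(g-y)$. The area formula gives
$$
\int w(g(s))|g'(s)|\,ds\le\int w(y)S(g-y)\,dy.
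$$
Also, $E(H/L_n)\le E^sH$ for every nonnegative function $H$ of $(\eta_1,\dots,\eta_n)$, where $E^s$ refers to innovations with law $\mu^s$. Applying Theorem 2.1 on lines parallel to the coordinate axes, we obtain, for every $B>0$,
$$
E\int_{[-B,B]^p}L_n^{-1}w(y_n(x))\,|\nabla y_n(x)|\,dx\le2\pi p(2B)^{p-1}.
$$
Hence $\sum_nn^{-2}L_n^{-1}w(y_n)|\nabla y_n|<\infty$ a.s. for almost every $x$. This proves (2.1).

The function $y(1+\log^2y)$ increases on $(0,\infty)$, and $n^{-1}\log L_n\to J$ a.s. If $b>\gamma(x)$, then $|y_n|\le e^{bn}$ eventually, and (2.1) gives $\lambda(x)\le b+J$.

(ii) When $\omega=0$, $y_n(x)$ is positively homogeneous of degree one. Euler's identity $x^{\mathrm T}\nabla y_n=y_n$ gives $\lambda(x)\ge\gamma(x)$.

(iii) Take $\eta_t\equiv1$, so that $J=\log2$. For large $k$ and $d\in[1,3]$, let
$$
\alpha_1=\alpha_2=2k^2,\qquad\phi_1=1-k-4d/k,\qquad\phi_2=-k.
$$
While the path is positive, the ratio $z=y_{t-1}/y_t$ evolves by
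$$
z\mapsto\big\{1-4d/k+k\big(\sqrt{2+2z^2}-1-z\big)\big\}^{-1}.
$$
In the coordinate $v=k(z-1)/4$, this is a map $g$ with $g'(0)=0$. As $k\to\infty$, it converges to $d-v^2$ in $C^2$ on compact sets, uniformly in $d$.

Let $a$ be the fixed point of $g$ near $-(1+\sqrt{1+4d})/2$, and let $b$ be its other preimage, near $-a$. By the intermediate value theorem, we can choose $d=d_k\to2$ so that $g(0)=b$. Then $g$ maps $[a,b]$ onto itself.

Put $m(v)=(v-a)(b-v)$. Since $g''\to-2$, we have, uniformly on $[a,b]$,
$$
g(v)-a=m(v)\{1+o(1)\},\quad b-g(v)=v^2\{1+o(1)\},\quad g'(v)=-2v\{1+o(1)\}.
$$
Therefore $g'(v)^2m(v)=\{4+o(1)\}m(g(v))$. Along an orbit $v_n$ starting in $(a,b)$, it follows that
$$
|dv_n/dv_0|\ge\{2-o(1)\}^n\{m(v_n)/m(v_0)\}^{1/2}.
$$
The point $a$ is repelling. Thus $m(v_n)\to0$ only if the orbit hits $a$, which happens for countably many $v_0$.

Finally, $y_n/y_{n-1}=1+O(1/k)$, and $|\nabla(y_{n-1}/y_n)|\le C\|DY_n\|/|Y_n|$. For almost all $x$ in an open cone, we conclude that $\gamma(x)=O(1/k)$ and $\lambda(x)\ge\log2-o(1)$. $\square$

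### Proof of Theorem 3.1

Let $\omega=0$ and let Assumption 3.1 hold. Unless $u^2\alpha_p=\phi_p^2$, $F_u$ maps $\mathbb R^p\setminus\{0\}$ smoothly into itself. Thus $\Theta_n$ is a.s. smooth away from the origin. The first lemma does not use symmetry.

**Lemma A.1.** *The chain $\Theta_t$ is uniformly ergodic, and $\Pi$ is absolutely continuous. If $\sup_\theta Eg(\theta,\eta_1)^2<\infty$, then from every starting point*
$$
\frac1n\sum_{t=1}^ng(\Theta_{t-1},\eta_t)\to\int Eg(\theta,\eta_1)\,\Pi(d\theta)\quad\text{a.s.}
$$
*In particular, $n^{-1}\log|Y_n|\to\gamma_0$ a.s.*

*Proof.* The vector $Y_p(x)$ has density
$$
\prod_{t=1}^p\frac1{\sigma(Y_{t-1})}f\Big(\frac{y_t-\phi^{\mathrm T}Y_{t-1}}{\sigma(Y_{t-1})}\Big).\tag{A.2}
$$
This is bounded away from zero on $[1,2]^p$, uniformly in $|x|=1$. So Doeblin's condition holds, and $\Pi$ has a density. The limit follows from the ergodic theorem for the chain and the strong law for martingale differences with bounded variances. The choice $g=\log|F_u(\theta)|$ is allowed, since the first coordinate of $F_{\eta_1}(\theta)$ has uniformly bounded density and second moment. $\square$

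Now let $\eta_t$ be symmetric. For distinct unit vectors $x,x'$, put $\Delta_n=|\Theta_n(x)-\Theta_n(x')|$.

**Lemma A.2.** *Let $q=p^2+p$. There is a constant $C$, independent of $n$, $x$ and $x'$, such that*
$$
P(\Delta_n>2K^q\Delta_0)\le C/K\quad\text{for all }K\ge2.
$$

*Proof.* The angle between two nonzero vectors is $\pi$ times the probability that a uniformly random hyperplane through the origin separates them. Sum this identity over a partition of a line that misses the origin, and apply Theorem 2.1. The image of the line under $\Theta_n$ then has expected length at most $\pi$. Hence
$$
\int_{[-B,B]^p}E\|D\Theta_n(z)\|\,dz\le\pi p(2B)^{p-1}\quad\text{for all }n\text{ and }B.\tag{A.3}
$$

Since $\Delta_n\le2$, we may assume that $\Delta_0<K^{-2}$. Let $x_h=x+h(x'-x)$ for $0\le h\le1$. If $|\eta_1|\le K$, then $|y_1(x_h)-y_1(x)|\le C_1/K$ for a constant $C_1$. The event
$$
A=\Big\{\max_{t\le p}|\eta_t|\le K,\ |y_1(x)|\ge(C_1+1)/K\Big\}
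$$
satisfies $P(A^c)\le C/K$. On $A$, for all $h$ and all $t\le p$,
$$
|y_1(x_h)|\ge1/K,\qquad|Y_t(x_h)|\le CK^p,\qquad|\partial_hY_t(x_h)|\le CK^p\Delta_0.
$$
For $1\le n\le p$, we have $|Y_n|\ge|y_1|$, so $\Delta_n\le CK^{p+1}\Delta_0\le CK^{q-1}\Delta_0$ on $A$.

For $n>p$, write $\Theta_n=\widetilde\Theta_{n-p}\circ Y_p$, where $\widetilde\Theta_{n-p}$ is built from $\eta_{p+1},\dots,\eta_n$. We have $\sigma(Y_{t-1})\ge\sqrt{\alpha_{t-1}}|y_1|$ for $2\le t\le p$. So the density (A.2) of $Y_p(x_h)$ is at most $CK^{p-1}$ where $|y_1|\ge1/K$. By independence and (A.3) with $B=CK^p$,
$$
E(\Delta_n1_A)\le CK^p\Delta_0\int_0^1E\big\{\|D\widetilde\Theta_{n-p}(Y_p(x_h))\|1_A\big\}\,dh\le CK^{p}K^{p-1}K^{p(p-1)}\Delta_0=CK^{q-1}\Delta_0.
$$
Markov's inequality completes the proof in both cases. $\square$

We combine this estimate with occasional strong contraction, a familiar scheme for synchronization by noise; see Flandoli, Gess and Scheutzow (2017). Note that
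$$
\frac{F_u(x)}{|u|\sigma(x)}=\operatorname{sign}(u)(1,0,\dots,0)^{\mathrm T}+\frac{F_0(x)}{|u|\sigma(x)},
$$
and that $F_0/\sigma$ is bounded and Lipschitz on the sphere. Hence, for large $M$, $|\eta_t|\ge M$ implies $\Delta_t\le C_2\Delta_{t-1}/M$ for a constant $C_2$.

(i) Fix $\varepsilon>0$. By Lemma A.2, choose $K$ with $P(\Delta_n>K\Delta_0)\le\varepsilon$ for all $n,x,x'$. Then choose a large $M$ with $C_2K^2/M\le\varepsilon$. Let $\tau$ be the first $t\ge1$ such that $\Delta_{t-1}\le K\Delta_0$ and $|\eta_t|\ge M$.

By Markov's inequality, with probability at least $1-2\varepsilon$, at least half of the times $t\le n$ satisfy $\Delta_{t-1}\le K\Delta_0$. These times are predictable, so
$$
P(\tau>n)\le2\varepsilon+P(|\eta_1|<M)^{n/2}.
$$
By the strong Markov property, $P(\tau\le n,\ \Delta_n>K\Delta_\tau)\le\varepsilon$. Outside these two events, $\Delta_n\le\varepsilon\Delta_0$. Thus $\Delta_n/\Delta_0\to0$ in probability, uniformly in $(x,x')$.

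Let $s=1/(2q)$ and $a_n=\sup_{x\ne x'}E(\Delta_n/\Delta_0)^s$. Lemma A.2 gives uniform integrability, so $a_n$ is bounded and tends to zero. The Markov property gives $a_{n+m}\le a_na_m$. Hence $a_n\le C\rho_0^n$ for some $\rho_0<1$. Since $\Delta_n\le2$, (i) follows.

(ii) Fix $\rho_0<\rho_1<\rho<1$. Define
$$
b_n=\frac{y_n}{|Y_{n-1}|}=\phi^{\mathrm T}\Theta_{n-1}+\eta_n\sigma(\Theta_{n-1}),\qquad B_n=\frac{|Y_n|}{|Y_{n-1}|}=|F_{\eta_n}(\Theta_{n-1})|,
$$
and define $b_n',B_n'$ likewise for $x'$. By the Borel–Cantelli lemma, a.s. for all large $n$,
$$
\Delta_n\le\rho_1^n,\qquad|\eta_n|\le n,\qquad B_n'\ge|b_n'|\ge n^{-2}.
$$
So both $b_n/b_n'$ and $B_n/B_n'$ are $1+O(n^3\rho_1^n)$. The claim follows from
$$
\frac{y_n(x)}{y_n(x')}=\frac{|x|}{|x'|}\,\frac{b_n}{b_n'}\prod_{t<n}\frac{B_t}{B_t'}.
$$

(iii) Start a path from a fixed vector at time $t-n$. By (i), its direction at time $t$ converges in $L^1$ to the stationary $\Theta_t$ as $n\to\infty$. $\square$

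### Proof of Theorem 4.1

Two tools serve both this proof and the next. The first is an elementary form of the link between positive exponents and entropy; compare Ledrappier and Young (1988).

**Lemma A.3.** *Let $X_t=G_{\eta_t}(X_{t-1})$ be a stationary version of a recursion on the line or the circle, with $\{(X_t,\eta_t)\}$ ergodic and $X_0$ absolutely continuous. Suppose that $G_{\eta_1}$ is a.s. continuously differentiable, and injective on each of $\{G_{\eta_1}'>0\}$ and $\{G_{\eta_1}'<0\}$. If*
$$
\kappa=E\log|G_{\eta_1}'(X_0)|\in(0,\infty),
$$
*then $X_0$ is not a measurable function of $\{\eta_j:j\in\mathbb Z\}$.*

*Proof.* Suppose that it is. Then so is $\beta_t=\operatorname{sign}G_{\eta_t}'(X_{t-1})$. Choose $\varepsilon>0$ such that $\sum_{j\le\varepsilon n}\binom nj\le e^{n\kappa/4}$ for all $n$. There are an integer $m$ and signs $\widehat\beta_t$, depending only on $(\eta_{t-m},\dots,\eta_{t+m})$, with $P(\widehat\beta_t\ne\beta_t)\le\varepsilon/4$. Choose a bounded set $I$ with $P(X_0\in I)\ge7/8$.

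Let $A_n$ be the event that all of the following hold:

- $\beta_t\ne\widehat\beta_t$ for at most $\varepsilon n$ indices $m<t\le n$;
- $X_n\in I$;
- $|dX_n/dX_0|\ge e^{n\kappa/2}$.

By Markov's inequality and the ergodic theorem, $P(A_n)\ge1/2$ for large $n$.

Now condition on $\{\eta_t:t\ge1\}$. On $A_n$, the word $(\beta_1,\dots,\beta_n)$ has at most $2^me^{n\kappa/4}$ possible values. The map $X_0\mapsto X_n$ is injective on the initial values that produce a given word. By a change of variables, $A_n$ confines $X_0$ to a set of Lebesgue measure at most $2^m|I|e^{-n\kappa/4}$. Since $X_0$ is absolutely continuous and independent of the conditioning variables, $P(A_n)\to0$. This is a contradiction. $\square$

The second tool produces admissible innovations. Let $\xi$ be bounded, with a law consisting of finitely many atoms and possibly a part with bounded density. Put
$$
\xi_k=\xi+Z/k-kB_kE\xi,\tag{A.4}
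$$
where $\xi$, $Z\sim N(0,1)$ and $B_k\sim\mathrm{Bernoulli}(1/k)$ are independent. Then $\xi_k$ has mean zero, finite moments of all orders, and a smooth, bounded, positive density. Moreover, $\xi_k\to\xi$ in probability, $\sup_kE|\xi_k|<\infty$, and the densities are bounded uniformly in $k$ outside any neighbourhood of the atoms. The variance of $\xi_k$ can be absorbed into $\omega$ and the $\alpha_i$.

*Step 1: reduction to an integral.* Take $\xi\equiv2$ in (A.4). For $a\in[0,1]$, consider the DARWIN(2) model with random map
$$
F(u,w)=\big(-u/10-w+\xi_k\sqrt{au^2+w^2},\ u\big).
$$
For $a>0$, we have $\det DF=1-\xi_kv$, where $v=w/\sqrt{au^2+w^2}\in[-1,1]$. For fixed $k$ and $\varepsilon\le1/2$, the density bound and Markov's inequality give
$$
P(|1-\xi_kv|\le\varepsilon)\le C\min(\varepsilon/|v|,|v|)\le C\sqrt\varepsilon.\tag{A.5}
$$
So $H_k(v)=E\log|1-\xi_kv|$ is continuous on $[-1,1]$, and Lemma A.1 applies to $\log|\det DF|$. With $\Pi_{k,a}$ the invariant law of the direction $\theta=(u,w)$, we obtain
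$$
\frac1n\log\frac{|\det DY_n|}{|Y_n|^2}\to\kappa_{k,a}:=\int\{H_k(v)-2E\log|F(\theta)|\}\,\Pi_{k,a}(d\theta)\quad\text{a.s.}
$$
Euler's identity $DY_n(x)x=Y_n$ implies $|\det DY_n|\le\|DY_n\||Y_n|/|x|$. Hence $\lambda(x)\ge\gamma_0+\kappa_{k,a}$.

*Step 2: passage to the recursion (4.1).* Let $T(u,w)=(-u/10-w+2|w|,\,u)$. For a unit vector $\theta$ and small $\varepsilon$, the event $|F(\theta)|\le\varepsilon$ forces $|u|\le\varepsilon$, and then puts $\xi_k$ within $C\varepsilon$ of $\pm1$. Its probability is therefore at most $C\varepsilon$, uniformly in $(k,a,\theta)$. Since also $E|F(\theta)|\le C$, the variables $\log|F(\theta)|$ are uniformly integrable.

It follows that $E\log|F(\theta)|$ converges uniformly in $\theta$, first as $a\to0$ and then as $k\to\infty$, with final limit $\log|T\theta|$. The same holds for the transition operators applied to any continuous function, because $F(\theta)\ne0$ unless $\xi_k=\pm1$. Weak limits of invariant laws are thus invariant. Along subsequences,
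$$
\Pi_{k,a}\Longrightarrow\Pi_k\quad(a\to0),\qquad\Pi_k\Longrightarrow\Pi_*\quad(k\to\infty),
$$
where $\Pi_k$ is invariant for the chain with $a=0$, and $\Pi_*$ is invariant under $\theta\mapsto T\theta/|T\theta|$.

When $a=0$, the first coordinate of $F(\theta)$ is a.s. nonzero for every $\theta$. Invariance gives $\Pi_k(u=0)=0$, and then $\Pi_k(w=0)=0$. Consequently,
$$
\int H_k(v)\,d\Pi_{k,a}\to H_k(1)\Pi_k(w>0)+H_k(-1)\Pi_k(w<0).
$$
We have $H_k(1)\to0$ and $H_k(-1)\to\log3$, and the set $\{w<0\}$ is open. Along the chosen subsequences, therefore,
$$
\liminf_{k\to\infty}\lim_{a\to0}\kappa_{k,a}\ge\int\{1(w<0)\log3-2\log|T\theta|\}\,\Pi_*(d\theta).\tag{A.6}
$$

*Step 3: a lower bound for (A.6).* Define the cone
$$
\mathcal K=\{(u,w):u+w/10\ge0,\ w+u/10\ge0\}.
$$
The first inequality holds at every point of the form $T(u,w)$, because $2|w|-w\ge0$. At such a point, the second reads $0.99u+(2|w|-w)/10\ge0$, which holds whenever $u+w/10\ge0$. Thus $T^2$ maps the plane into $\mathcal K$, and $\Pi_*(\mathcal K)=1$.

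Let $m=0.9512\ldots$ be the positive root of $m^2+m/10=1$, and put $N(u,w)=u+w/m$. This function is positive on $\mathcal K\setminus\{0\}$, as one checks on the extreme rays through $(-1,10)$ and $(10,-1)$. It satisfies
$$
N(T\theta)=mN(\theta)+4w^-.
$$
By invariance of $\Pi_*$, we may replace $|T\theta|$ in (A.6) by $N(T\theta)/N(\theta)$.

If $w\ge0$, this ratio equals $m$. If $w<0$ and $\theta\in\mathcal K$, then $u\ge10|w|$ and $N(\theta)\ge8|w|$, so the ratio is less than $3/2$. The right side of (A.6) is therefore at least
$$
\min\{-2\log m,\ \log(4/3)\}>0.099.
$$
Choosing $k$ and $a>0$ with $\kappa_{k,a}>0.09$ proves (i) for this model.

*Step 4: conclusion.* The map induced by $F$ on the circle has derivative $\det DF(\theta)/|F(\theta)|^2$. If two directions have the same image, then after rescaling they have the same $u$ and the same first coordinate of $F$. For fixed $u$, that coordinate is convex or concave in $w$, with derivative $-\det DF$. So the circle map is injective where its derivative has a given sign, and Lemma A.3 gives (ii).

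Finally, $e^{bt}y_t$ satisfies (1.1) with coefficients $e^{bi}\phi_i$ and $e^{2bi}\alpha_i$. This adds $b$ to both exponents and transforms the direction by a fixed bijection. Hence every value of $\gamma_0$ is attained. $\square$

### Proof of Theorem 5.1

After rescaling $y_t$, the random map is $G_\xi(y)=\phi y+\xi\sqrt{1+y^2}$, with $\xi=\sqrt\alpha\,\eta_t$. Direct calculation gives $(1+y^2)G_\xi'(y)^2=G_\xi(y)^2+\phi^2-\xi^2$. In the coordinate $\operatorname{arsinh}y$, the logarithm of the absolute derivative is therefore
$$
\psi(y,\xi):=\log|G_\xi'(y)|+\frac12\log\frac{1+y^2}{1+G_\xi(y)^2}=\frac12\log\Big\{1+\frac{\phi^2-\xi^2-1}{1+G_\xi(y)^2}\Big\}.\tag{A.7}
$$

(i) Take two copies $y_t,y_t'$ of the stationary version, conditionally independent given all the innovations. The sequence $D_t=|\operatorname{arsinh}y_t-\operatorname{arsinh}y_t'|$ is stationary. By (A.7), it is nonincreasing, and hence a.s. constant. It decreases strictly whenever $D_{t-1}>0$ and $\eta_t\ne0$, so it vanishes.

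Thus $y_t$ is a function of the innovations. The future innovations are independent of $(y_t,\eta_t,\eta_{t-1},\dots)$, so they can be omitted.

*A criterion for (ii) and (iii).* Let $V(y)=(y^-)^s+2(y^+)^s$ with $0<s<1$. Let $\xi$ be as in (A.4), with all atoms in $(-\phi,\phi)$. Suppose that, for some $\delta\in(0,1]$ and all $y$,
$$
E\psi(y,\xi)\ge\frac{c\delta}{1+y^2},\qquad EV(\phi y+\xi|y|)\le(1-c\delta)V(y),\qquad E|\xi|^s\le C\delta.\tag{A.8}
$$
We claim that, for large $k$, the model driven by $\xi_k$ has the properties in (ii), with $\kappa\ge c'\delta$. Here $c'>0$ depends only on $c$, $C$ and $s$.

By homogeneity, the second condition involves only $y=\pm1$. By uniform integrability, the last two conditions hold for $\xi_k$, with constants $c/2$ and $2C$, when $k$ is large. We also have $|V(y)-V(y')|\le3|y-y'|^s$ and $0\le\sqrt{1+y^2}-|y|\le1$. Hence
$$
EV(G_{\xi_k}(y))\le(1-c\delta/2)V(y)+6C\delta.
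$$
The transition density is positive and continuous, so the chain is irreducible and aperiodic, and compact sets are small. The drift criterion of Meyn and Tweedie (1993, Theorem 16.0.1) gives geometric ergodicity. The invariant laws satisfy $\int V\,d\Pi_k\le12C/c$. They are thus tight, and each limit $\Pi_*$ is invariant for the chain driven by $\xi$ and obeys the same bound.

For small $\varepsilon$ and $|v|\le1$, the event $|\phi+\xi_kv|\le\varepsilon$ keeps $\xi_k$ away from the atoms of $\xi$. The argument for (A.5) therefore applies uniformly in $k$. So $E\log|\phi+\xi_kv|$ converges uniformly on $[-1,1]$ to the continuous function $E\log|\phi+\xi v|$. Along any subsequence with $\Pi_k\Longrightarrow\Pi_*$,
$$
\kappa_k:=\int E\log|G_{\xi_k}'|\,d\Pi_k\to\int E\log|G_\xi'|\,d\Pi_*=\int E\psi(y,\xi)\,\Pi_*(dy)\ge c\delta\int\frac{\Pi_*(dy)}{1+y^2}\ge2c'\delta.
$$
The middle equality uses (A.7), invariance, and the $\Pi_*$-integrability of $\log(1+y^2)$. The last inequality uses the bound on $\int V\,d\Pi_*$.

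Each $G_{\xi_k}$ is convex or concave, so Lemma A.3 applies. Under the stationary law, the ergodic theorem gives $\lambda=\kappa_k$, and $E|y_t|^s<\infty$ gives $\gamma=0$. Since $\Pi_k$ is equivalent to Lebesgue measure, the claim is proved.

To verify (A.8), let $U$ be uniform on $[-3\phi,-2\phi]$. Then
$$
E\psi(y,U)\ge-C_0/(1+y^2),\tag{A.9}
$$
with $C_0$ locally bounded in $\phi\ge1$. For large $|y|$, this follows from (A.7) and $|G_U(y)|\ge\phi\sqrt{1+y^2}$. For bounded $y$, it follows because $E\log|\phi+Uv|$ is bounded on $|v|\le1$.

(ii) Choose $b$ with $\phi-1<b<\sqrt{\phi^2-1}$. Let $\xi=b$ with probability $1-r$, and $\xi=U$ with probability $r$.

Since $\phi^2-b^2>1$, (A.7) gives $\psi(y,b)\ge c/(1+y^2)$. By (A.9), the first condition of (A.8) holds with $\delta=1$ when $r$ is small.

Since $0<\phi-b<1$, we also have $E\log(\phi-\xi)<0$ for small $r$. Fix such an $r$. For small $s$, it follows that
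$$
EV(-\phi+\xi)=E(\phi-\xi)^s<1=V(-1).
$$
As $s\to0$, $EV(\phi+\xi)\to2-r<V(1)$. Thus (A.8) holds.

(iii) Let $\phi=1+\delta/20$. Let $\xi=0.1$ with probability $\delta$, $\xi=U$ with probability $r\delta$, and $\xi=0$ otherwise. For small $\delta$, (A.7) gives
$$
\psi(y,0)\ge\frac{\delta}{20\phi^2(1+y^2)},\qquad\psi(y,0.1)\ge-\frac{0.02}{1+y^2},
$$
where the second bound uses $1+G_{0.1}(y)^2\ge(1+y^2)/2$. With (A.9), these imply the first condition of (A.8), for a small fixed $r<0.01$ and all small $\delta$.

Let $W$ be uniform on $[2,3]$. As $\delta\to0$,
$$
\frac{EV(-\phi+\xi)}{V(-1)}=1+\delta\Big[\frac s{20}+0.9^s-1+r\{E(W+1)^s-1\}\Big]+o(\delta),
$$
$$
\frac{EV(\phi+\xi)}{V(1)}=1+\delta\Big[\frac s{20}+1.1^s-1+r\Big\{\frac12E(W-1)^s-1\Big\}\Big]+o(\delta).
$$
The first bracket vanishes at $s=0$, with derivative at most $0.05+\log0.9+r\log4<0$. The second tends to $-r/2$ as $s\to0$. Both are negative for a small fixed $s$, so (A.8) holds with constants independent of $\delta$.

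For $k\ge1/\delta$, the law of $\xi_k$ has a symmetric component of weight at least $1-3\delta$. Convexity of relative entropy gives $J\le3\delta\log2\le3\delta$. Hence $\kappa\ge c'\delta\ge c'J/3$, while $\kappa\le J$ by Theorem 2.2(i). $\square$
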